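\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\bfseries Remark}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\PO{{\mathcal P}}
\def\BL{{\mathcal B}}
\def\TK{{\mathcal T}}
\def\GO{{\mathcal G}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\lest}{\le_{\mathrm{st}}}

\begin{document}

\title{\Large\bf The distribution of age of information without buffers:\\
a sharp universal bound for messages of known length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It has been argued, from formulas for particular queues and from simulation,
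that a system whose purpose is to keep information fresh has little use for a
buffer. We prove a sharp form of this principle for the entire distribution of
the age of information. We assume that the length of a message is known when it
arrives and that a message in process may be discarded. We construct a
randomized causal policy for $k$ processors and no buffer whose age, for every
stationary input, is stochastically at most $1+1/k$ times the age obtained with
infinitely many processors. The policy uses no statistics of the input, and no
independence or moment condition is needed. No smaller constant holds for all
inputs, even for $k$ processors with unlimited storage and knowledge of the
future. The bound also holds for time averages along any fixed input sequence.
In that setting, the best constant for a deterministic causal policy with one
processor and no buffer is $(3+\sqrt5)/2$. For the ``new age of information'' of
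Kesidis, Konstantopoulos and Zazanis the principle fails: for suitable
stationary inputs, one more buffer cell reduces the mean by an arbitrarily large
factor.
\\[2mm]
{\it Keywords and phrases.} {\sc Age of information; bufferless system;
stochastic order; stationary point process; systematic sampling; online policy}
\\[2mm]
{\it AMS subject classification.} Primary 60K25, 60E15; secondary 60G55, 68W27
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\subsection{Background}
A sensor, a vehicle or a market feed sends messages to a processor, and each
message supersedes the earlier ones. Reading a message takes time, so new
messages arrive while an older one is still being read. The designer must decide
which to read, which to discard and which to store. Performance is measured by
the {\bf\em age of information (AoI)} $\alpha(t)$, the time elapsed at $t$ since
the arrival of the freshest message that has been read. Different applications
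care about different features of $\alpha(t)$: its mean, a high quantile, or the
chance that it is below a deadline. One would like a single design that is good
for all of them.

Kesidis, Konstantopoulos and Zazanis \cite{KKZ} studied the whole distribution
of $\alpha(t)$ in a general stationary framework. They computed it for two
bufferless policies: pushout ($\PO$), where a new message always replaces the
one in process, and blocking ($\BL$), where it never does. Neither is always
better than the other. They argued that buffers should be very small or absent,
and they asked for good policies under general criteria and whether some measure
of freshness could justify a large buffer. These are the questions we address.

\subsection{The ideal system as a yardstick}
Give every message its own processor. Each message is then read at the earliest
possible moment, and the resulting age $\alpha_\infty(t)$ is, at all times, a
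lower bound for the age in any system fed by the same input. We call this the
{\bf\em ideal system}. Our main result is that one explicit policy, using $k$
processors and no buffer, satisfies
\begin{equation}
\label{main}
\P\Big(\alpha(t)>\Big(1+\frac1k\Big)u\Big)\le \P(\alpha_\infty(t)>u)
\qquad\text{for all } u>0
\end{equation}
and for every stationary input. Take $k=1$. Whatever storage, service discipline
and number of additional processors one installs, no quantile of the age and no
$L^p$ norm of it can be brought below half of what one bufferless processor
already achieves.

Unlike $\PO$ and $\BL$, our policy looks at the length of an arriving message,
as given for instance by its header. Some information of this kind is necessary.
If lengths are known only up to a factor $\gamma$, the best constant in
\eqref{main} becomes exactly $\gamma(1+1/k)$.

\subsection{Bufferless against buffered: what is known}
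Age distributions have been computed for many given policies; see
\cite{IMTT,KKZ,KKZ2} for one processor and \cite{AU} for the Erlang loss system.
The mean age of the infinite server queue is studied in \cite{TKM}. Bedewy, Sun
and Shroff \cite{BSS} proved that preemptive last-generated-first-served is
stochastically optimal when lengths are i.i.d.\ exponential. For
new-better-than-used lengths they obtained near-optimality within the class of
non-preemptive policies. Optimal preemption rules for a given length
distribution are computed in \cite{LIU}.

The benefit of using message lengths was shown by simulation in \cite{LHLJ}. The
closest result to ours is that of Saurav and Vaze \cite{SV}. For arbitrary
arrival times and known lengths, their single-server policy SRPT$^+$ has
time-average age at most $4$ times that of the best offline single-server
schedule. That result concerns the mean. Inequality \eqref{main} concerns all
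levels at once, compares with infinitely many processors, and has the best
possible constant for each $k$. Specialized to the mean and to one processor,
our bounds replace $4$ by $2$, or by $2.618\ldots$ without randomization.

Two ingredients are borrowed. Selecting items by laying intervals end to end and
covering them with a randomly shifted lattice is Madow's systematic sampling
\cite{Madow}. Discarding messages that are overtaken by fresher ones is standard
in the subject, where the survivors are called informative \cite{KKE,LHLJ}.
Randomized selection of disjoint intervals has also been studied for the
different objective of total weight \cite{FPZ}. The main new step here is the
choice of the interval lengths, formula \eqref{pdef}. It can be made causally,
it respects the number of processors, and it serves all levels $u$
simultaneously.

\subsection{Organization of the paper and contributions}
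Section \ref{sec:def} defines the systems and Section \ref{sec:out} outlines the
results. Section \ref{sec:tok} constructs the policy, proves \eqref{main} and
shows that the constant cannot be improved. Section \ref{sec:gold} finds the
exact cost of forgoing randomization with one processor. Section
\ref{sec:naoi} shows that the second freshness measure of \cite{KKZ} does
require buffers when the input is a general stationary one. Section
\ref{sec:end} lists open problems.

\section{System definitions}
\label{sec:def}

\subsection{Notation}
We write $|A|$ for the Lebesgue measure of $A\subset\R$, $x^+=\max(x,0)$ and
$x\wedge y=\min(x,y)$. The interval $[x,y)$ is empty if $y\le x$. The relation
$X\lest Y$ means that $\P(X>u)\le\P(Y>u)$ for all $u$. Equivalently,
$\E f(X)\le \E f(Y)$ for all nondecreasing $f\ge0$.

\subsection{Message processing systems}
An {\it input} is a sequence $(T_n,\sigma_n)$, $n\in\Z$. The arrival times $T_n$
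are strictly increasing and unbounded in both directions, and the lengths
$\sigma_n$ are positive and finite. Put
\[
F_n:=T_n+\sigma_n ,
\]
the earliest time at which message $n$ can be finished. We assume that
\begin{equation}
\label{A}\tag{A}
\inf_n F_n=-\infty,
\end{equation}
which says that the age in the ideal system is finite.

A {\it system} processes message $n$ at a rate $r_n(t)\in[0,1]$ that vanishes
for $t<T_n$. The message is {\it read} when it has received $\sigma_n$ units of
processing. It may instead be discarded, and is then lost. The {\it occupancy}
is $q(t):=\sum_n r_n(t)$, and the system {\it uses at most $k$ processors} if
$q\le k$. Storage, sharing and resumption of interrupted work are all allowed.

A system is {\it bufferless} if each message is processed at rate $1$ on a
(possibly empty) interval that begins at its arrival, and at no other time. It
is {\it causal} if its decisions up to time $t$ use only the pairs
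$(T_n,\sigma_n)$ with $T_n\le t$ and randomization independent of the input.

We also consider inputs {\it started at $0$}. These are indexed by $n\ge0$, with
a fictitious message $0$ for which $T_0=\sigma_0=0$. Every system is deemed to
read it at time $0$.

\subsection{Age processes and useful messages}
Let $A_t$ be the last arrival time not exceeding $t$, and $A_t^*$ the largest
arrival time of a message read by time $t$. The AoI and the {\bf\em new age of
information (NAoI)} of \cite{KKZ} are
\[
\alpha(t):=t-A^*_t,\qquad \beta(t):=A_t-A^*_t .
\]
The ideal system reads message $n$ at time $F_n$, so
\begin{equation}
\label{ideal}
\{t:\alpha_\infty(t)\le u\}=\bigcup_{n:\,\sigma_n\le u}[F_n,\,T_n+u].
\end{equation}
Every system has $\alpha\ge\alpha_\infty$.

Say that $n$ {\it overtakes} $m$ if $n>m$ and $F_n\le F_m$. A message is
{\it useful} if no message overtakes it.

\begin{lemma}
\label{useful}
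Along the useful messages, both $T_n$ and $F_n$ are strictly increasing and
unbounded in both directions. If $m<n$ are consecutive useful messages, then
$\alpha_\infty(t)=t-T_m$ for $F_m\le t<F_n$.
\end{lemma}
\begin{proof}
Monotonicity is immediate. For each $n_0$, the last index at which
$\min_{n\ge n_0}F_n$ is attained is useful. This minimum tends to $+\infty$ as
$n_0\to+\infty$ and, by \eqref{A}, to $-\infty$ as $n_0\to-\infty$. Finally, the
largest index $m$ with $F_m\le t$ is useful.
\end{proof}
For an input started at $0$ the same holds, except that the useful messages
begin with message $0$.

\subsection{The stationary framework}
An input is {\it stationary} if the law of the marked point process
$\sum_n\delta_{(T_n,\sigma_n)}$ is invariant under time shifts. Interarrival
times and lengths may depend on each other in any way. Condition \eqref{A} then
holds almost surely, because for each integer $K$ the stationary point process
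$\{T_n:\sigma_n\le K\}$ is a.s.\ either empty or unbounded below. A system is in
{\it steady state} if the input and the processing rates are jointly stationary,
possibly on an enlarged probability space. We have no need for Palm
probabilities, and $\P$ denotes the time-stationary law. When the input is
fixed, $\P$ and $\E$ refer to the randomization of the policy.

\section{Outline of the results}
\label{sec:out}

\subsection{Stochastic comparison results}
For each real $\kappa>0$ we define a causal bufferless policy, the {\bf\em token
policy} $\TK_\kappa$. It uses at most $\lceil\kappa\rceil$ processors and has
mean occupancy at most $\kappa$. Non-integer values of $\kappa$ describe a limit
on processing effort, such as a duty cycle. Theorem \ref{thm:main} states that,
for every stationary input,
\[
\alpha_\infty(0)\ \le\ \alpha_{\TK_\kappa}(0)\ \lest\
\Big(1+\frac1\kappa\Big)\alpha_\infty(0).
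\]
By Theorem \ref{thm:sharp}, every smaller constant fails, for some Poisson input
with constant lengths, for all systems of mean occupancy at most $\kappa$.

Let $\phi=(1+\sqrt5)/2$. The {\bf\em golden ratio policy} $\GO$ has one
processor and, of two competing messages, keeps the one with the smaller value
of $T_n+\phi\sigma_n$. For time averages along inputs started at $0$, it
satisfies the corresponding comparison with constant $\phi^2$ (Theorem
\ref{thm:gold}). No deterministic causal bufferless policy with one processor
does so with a smaller constant (Theorem \ref{thm:detlow}).

For the NAoI, Theorem \ref{thm:naoi} gives, for each $b$, stationary inputs on
which every system with $b$ cells is worse in mean, by any prescribed factor,
than first-in-first-out (FIFO) with $b+1$ cells.

\subsection{A guide to the analysis}
Fix a level $u$ and call a message {\it short} if its length is at most $u$, and
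{\it long} otherwise. By \eqref{ideal}, only short messages keep the ideal age
below $u$. If the level is relaxed to $u+u/\kappa$, each short message that is
read protects us for $u/\kappa$ more time units. So it suffices to read a short
message about every $u/\kappa$ time units during the periods when
$\alpha_\infty\le u$. The difficulty is that the policy is not told $u$. Low
levels call for interrupting a message in favor of a shorter one, while high
levels call for finishing it.

We give each message an interval on an auxiliary axis, its share, and place
tokens on this axis at spacing $1/\kappa$. A message is processed as long as its
share contains a token. Three facts are needed. Shares only shrink, so no buffer
is required (Lemma \ref{shrink}). The shares of the unfinished messages have
total length at most $1$, which limits the occupancy (Lemma \ref{capacity}). For
each $u$, the auxiliary axis can be mapped to the time axis with slope at most
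$u$, skipping only times at which $\alpha_\infty>u$ (Lemma \ref{pace}).

\section{The token system}
\label{sec:tok}

\subsection{Shares and tokens}
The {\it predecessor} of message $n$ is $n^-:=\max\{m<n:F_m<F_n\}$, which exists
by \eqref{A}. The {\it chain} of $n$ is the sequence $n,n^-,(n^-)^-,\ldots$. It
consists of the messages $m\le n$ that have not been overtaken by time $T_n$.
Hence it contains all useful messages $m\le n$, and $F_m$ decreases to $-\infty$
along it. If $n$ is useful, its chain contains only useful messages. Put
\begin{equation}
\label{ell}
\ell_n:=F_n-T_{n^-},\qquad\text{so that}\qquad \ell_n>\max(\sigma_n,\sigma_{n^-}).
\end{equation}
This is the value that $\alpha_\infty$ will reach just before $F_n$, unless $n$
is overtaken. For $s<F_n$ let
\[
L_n(s):=\max\{\ell_m:\ m \text{ in the chain of } n,\ F_m>s\}.
\]
With $m=n^-$ we have
\begin{equation}
\label{Lrec}
L_n(s)=\begin{cases}\max(L_m(s),\ell_n), & s<F_m,\\ \ell_n, & F_m\le s<F_n.\end{cases}
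\end{equation}
Now define
\begin{equation}
\label{pdef}
p_n(x):=1-\int_{T_n}^{F_n}\frac{ds}{L_n(s)\wedge x},\qquad 0<x\le\infty .
\end{equation}
The function $p_n$ is known at time $T_n$. It is nondecreasing, and it is
positive for $x>\sigma_n$ because $L_n\ge\ell_n>\sigma_n$. If $m=n^-$, then
$\ell_n-\sigma_m=F_n-F_m$, and so
\begin{equation}
\label{palt}
p_m(\ell_n)=\frac{F_n-F_m}{\ell_n}
-\int_{T_m}^{F_m}\Big(\frac1{L_m(s)}-\frac1{\ell_n}\Big)^+ds .
\end{equation}
Assign positions $e_n$ on the auxiliary axis by
\[
e_n=e_{n^-}+p_{n^-}(\ell_n).
\]
Any two chains merge, so this determines the $e_n$ up to a common additive
constant. We fix the constant by giving position $0$ to the last useful message
with $F_n\le0$. For an input started at $0$ all chains end at message $0$, and
$e_0=0$, $p_0\equiv1$. The quantity $\ell_0$ is then never needed.

Let $n(t)$ be the last message to arrive by time $t$. The {\it share} at time
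$t$ of a message $m\le n(t)$ is
\[
S_m(t):=\begin{cases}
[e_m,\ e_m+p_m(\infty)), & \text{if } m=n(t),\\
[e_m,\ e_n), & \text{if } m=n^- \text{ for some $n$ in the chain of } n(t),\\
\varnothing, & \text{if $m$ has been overtaken by time } t.
\end{cases}
\]
The nonempty shares are disjoint and lie end to end in order of arrival.

\begin{definition}
Let $\kappa>0$, and let $U$ be uniform on $[0,1)$ and independent of the input.
The points $(U+i)/\kappa$, $i\in\Z$, are called {\bf tokens}. The policy
$\TK_\kappa$ processes message $m$, at rate $1$, at exactly those times
$t\in[T_m,F_m)$ for which $S_m(t)$ contains a token.
\end{definition}

\paragraph{Example 1. Equal lengths.}
Let messages of length $1$ arrive every $h$ time units, with $h$ small. Then
$\ell_n=1+h$, and every share but the newest has length $h/(1+h)$. For
$\kappa=1$, one message is read every $1+h$ time units on average, much as under
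blocking.

\paragraph{Example 2. A late short message.}
After a long silence a message of length $1$ arrives. Just before it would be
finished, a message of small length $\epsilon$ arrives and does not overtake it.
The share of the first message shrinks to a length of at most $\epsilon$. For
$\kappa=1$ it is therefore abandoned with high probability, as under pushout.

\begin{lemma}
\label{shrink}
The set $S_m(t)$ is nonincreasing in $t\ge T_m$. Hence $\TK_\kappa$ is
bufferless. If $m<n$ are consecutive useful messages and $[e_m,e_n)$ contains a
token, then $m$ is read at time $F_m$.
\end{lemma}
\begin{proof}
Shares change only at arrivals. When $n$ arrives, its predecessor $m$ belongs to
the chain of $n-1$. The members of that chain later than $m$ are overtaken and
lose their shares. Those earlier than $m$ keep theirs. The share of $m$ keeps
its left end and acquires length $p_m(\ell_n)$. Its former length was either
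$p_m(\infty)$, or $p_m(\ell_{n'})$ for a message $n'$ that has predecessor $m$
and is overtaken by $n$. In the second case
$\ell_n=F_n-T_m\le F_{n'}-T_m=\ell_{n'}$. Since $p_m$ is nondecreasing, the
share has not grown. So a message without a token never regains one.

If $m<n$ are consecutive useful messages, then $S_m(t)=[e_m,e_n)$ for all
$t\ge T_n$. Thus $S_m(t)\supset[e_m,e_n)$ for all $t\ge T_m$, which gives the
last claim.
\end{proof}

\begin{lemma}
\label{capacity}
For every input and every $t$, the policy $\TK_\kappa$ has
$q(t)\le\lceil\kappa\rceil$ and $\E q(t)\le\kappa$.
\end{lemma}
\begin{proof}
Let $m_1<\cdots<m_d=n(t)$ be the members of the chain of $n(t)$ with $F_m>t$.
Only these can be in process, and if there are none then $q(t)=0$. For each of
them put $Q_m:=\int_t^{F_m}ds/L_m(s)$. If $m=m_i$ and $n=m_{i+1}$, then
\eqref{Lrec} gives
\[
Q_n-Q_m=\frac{F_n-F_m}{\ell_n}
-\int_t^{F_m}\Big(\frac1{L_m(s)}-\frac1{\ell_n}\Big)^+ds\ \ge\ p_m(\ell_n),
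\]
by \eqref{palt} and $t\ge T_m$. Also $p_{m_d}(\infty)\le1-Q_{m_d}$ by
\eqref{pdef}. Adding up, the shares of $m_1,\ldots,m_d$ form a half-open
interval of length at most $1-Q_{m_1}\le1$. This interval does not depend on
$U$. It contains at most $\lceil\kappa\rceil$ tokens, and at most $\kappa$ on
average. Distinct messages in process hold distinct tokens.
\end{proof}

\begin{remark}
The policy stores no messages, but it does remember finitely many recent arrival
times and lengths. It may also reject a message while a processor is free, which
the non-idling convention of \cite{KKZ} forbids. For integer $\kappa$ one may
let messages without a token use the free processors until these are needed.
This can only lower $\alpha$.
\end{remark}

\subsection{The age of information for the token system}
Fix an input and a level $u>0$. In the next two lemmas only useful messages
appear, and we number them consecutively by $j$, so that $(j+1)^-=j$. Let
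\[
P_j:=[e_j,e_{j+1}),\qquad
G_j:=\{t\in[F_j,F_{j+1}):\ \alpha_\infty(t)>u\}.
\]
Thus $P_j$ is the final share of $j$ and has length $p_j(\ell_{j+1})$. The sets
$G_j$ partition $\{\alpha_\infty>u\}$. By Lemma \ref{useful}, $G_j$ equals
$[\max(F_j,T_j+u),F_{j+1})$ up to an endpoint. Put
\begin{equation}
\label{Rj}
R_j:=F_j+\int_{T_j}^{F_j}\Big(\frac u{L_j(s)}-1\Big)^+ds=T_j+u-u\,p_j(u).
\end{equation}
Since $L_j\ge\ell_j>\sigma_j$,
\begin{equation}
\label{Rfacts}
R_j=F_j\ \text{ if } \ell_j>u,\qquad\quad
F_j\le R_j\le T_j+u\ \text{ if $j$ is short}.
\end{equation}
(The fictitious message of an input started at $0$ is short and has $R_0=0$.)
Define a map from the auxiliary axis to the time axis by setting, for
$y\in P_j$,
\[
R(y):=\begin{cases}
\big(R_j+u(y-e_j)\big)\wedge(T_j+u), & j \text{ short},\\
R_j+u(y-e_j), & j \text{ long}.
\end{cases}
\]
Then $R(e_j)=R_j$, and on each $P_j$ the map $R$ is continuous and piecewise
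linear with slopes $u$ or $0$. At the points $e_j$ it may jump up or down. Let
\[
I_j:=[R(e_{j+1}-),\,R(e_{j+1}))
\]
be the interval skipped at $e_{j+1}$. It is empty unless the jump is upward.

\begin{lemma}
\label{pace}
(i) If $j$ is short, then $F_j\le R\le T_j+u$ on $P_j$, and $I_j=G_j$ up to an
endpoint.\\
(ii) If $j$ is long, then $G_j$ is the disjoint union of $R(P_j)$ and $I_j$.
\end{lemma}
\begin{proof}
The bounds in (i) follow from \eqref{Rfacts}. Write $\ell=\ell_{j+1}$ and
$\rho:=R_j+u\,p_j(\ell)$. Then $R(e_{j+1}-)$ equals $\rho$ if $j$ is long, and
$\rho\wedge(T_j+u)$ if $j$ is short.

{\it Case 1: $j$ is long.} By \eqref{ell}, both $\ell_j$ and $\ell$ exceed $u$.
So $R_j=F_j$ and $R_{j+1}=F_{j+1}$. By \eqref{palt},
$u\,p_j(\ell)\le F_{j+1}-F_j$. Hence $R(P_j)=[F_j,\rho)$ and
$I_j=[\rho,F_{j+1})$ partition $[F_j,F_{j+1})=G_j$.

{\it Case 2: $j$ is short and $\ell>u$.} By \eqref{Rj} and the monotonicity of
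$p_j$,
\[
\rho=T_j+u+u\big(p_j(\ell)-p_j(u)\big)\ge T_j+u .
\]
Also $R_{j+1}=F_{j+1}$. Hence $I_j=[T_j+u,F_{j+1})$, as claimed.

{\it Case 3: $j$ is short and $\ell\le u$.} Now $G_j$ is empty, and we must show
that $R$ does not jump upward. The identity in Case 2 now gives
$\rho\le T_j+u$, so $R(e_{j+1}-)=\rho$. By \eqref{Rj} and \eqref{palt},
\[
\rho=F_{j+1}+(F_{j+1}-F_j)\Big(\frac u\ell-1\Big)
+\int_{T_j}^{F_j}\Big[\Big(\frac u{L_j(s)}-1\Big)^+
-\Big(\frac u{L_j(s)}-\frac u\ell\Big)^+\Big]ds .
\]
For $z\ge1$ we have $(x-1)^+-(x-z)^+=((x\wedge z)-1)^+$. Taking $z=u/\ell$ and
using \eqref{Lrec}, we obtain
\[
\rho=F_{j+1}+\int_{T_j}^{F_{j+1}}\Big(\frac u{L_{j+1}(s)}-1\Big)^+ds\ \ge\ R_{j+1},
\]
because $T_j<T_{j+1}$.
\end{proof}

\begin{lemma}
\label{time}
For every fixed input and all $u,H>0$, the age under $\TK_\kappa$ satisfies
\[
\E\,\big|\{t\in[0,H]:\alpha(t)>u+u/\kappa\}\big|
\ \le\ \big|\{t\in[0,H]:\alpha_\infty(t)>u\}\big|+\frac u\kappa .
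\]
For an input started at $0$ the last term can be omitted.
\end{lemma}
\begin{proof}
Call $t$ {\it stale} if $\alpha(t)>u+u/\kappa$. By Lemma \ref{useful} and
\eqref{Rfacts} we may choose $i<i'$ with $R_i<0$ and $R_{i'}>H$. Let $y_0=e_i$
and $y_N=e_{i'}$, and let $y_1<\cdots<y_{N-1}$ be the tokens strictly between
them. Then $y_{r+1}-y_r\le1/\kappa$ for all $r$. Let $r_0$ be the last index
with $R(y_{r_0})<0$. The sets
\[
C_r:=[R(y_r),R(y_{r+1}))\cap[0,H],\qquad r_0\le r<N,
\]
cover $[0,H]$: given $t$, take the last $r$ with $R(y_r)\le t$.

The truncated map $R^+\wedge H$ has slope at most $u$, and its upward jump at
$e_{j+1}$ has size $|I_j\cap[0,H]|$. Let $J_r$ be the sum of these jumps over
$(y_r,y_{r+1}]$. Then
\begin{equation}
\label{Cr}
|C_r|\le u/\kappa+J_r .
\end{equation}

Let $r>r_0$. Then $y_r$ is a token lying in some $P_j$, and $R(y_r)\ge0$. So
$C_r$ is either empty or an interval with left end $R(y_r)\in[0,H]$. Suppose
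that $j$ is short. By Lemmas \ref{shrink} and \ref{pace}(i), message $j$ is read
at time $F_j\le R(y_r)$, and $T_j\ge R(y_r)-u$. Hence no time in
$[R(y_r),R(y_r)+u/\kappa]$ is stale. By \eqref{Cr}, the stale part of $C_r$ has
measure at most $J_r$.

If $j$ is long, or if $r=r_0$, we use \eqref{Cr} itself. Altogether, the stale
part of $[0,H]$ has measure at most
\begin{equation}
\label{total}
\frac u\kappa+\sum_j|I_j\cap[0,H]|+\frac u\kappa\,Y,
\end{equation}
where $Y$ is the number of tokens in the set
$\bigcup_{j\text{ long}}\{y\in P_j:R(y)\in[0,H]\}$. This set does not depend on
$U$, and $R$ has slope exactly $u$ on it. Therefore
\[
\frac u\kappa\,\E Y=\sum_{j\text{ long}}|R(P_j)\cap[0,H]| .
\]
By Lemma \ref{pace}, the expectation of \eqref{total} is
$u/\kappa+\sum_j|G_j\cap[0,H]|$. This is the stated bound.

For an input started at $0$, take $i=0$ and $r_0=0$. Then $R(y_0)=0$, and the
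$C_r$ again cover $[0,H]$. No time in $[0,u/\kappa]$ is stale, so the stale part
of $C_0$ has measure at most $J_0$. The first term of \eqref{total} disappears.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\kappa>0$ and suppose that lengths are known on arrival. The policy
$\TK_\kappa$ is causal and bufferless, uses at most $\lceil\kappa\rceil$
processors, and has mean occupancy at most $\kappa$.\\
(i) For every stationary input it is in steady state, and
\begin{equation}
\label{dom}
\alpha(0)\ \lest\ \Big(1+\frac1\kappa\Big)\alpha_\infty(0).
\end{equation}
(ii) For every fixed input started at $0$, every $H>0$ and every nondecreasing
$f\ge0$,
\[
\E\int_0^H f(\alpha(t))\,dt\ \le\
\int_0^H f\Big(\Big(1+\frac1\kappa\Big)\alpha_\infty(t)\Big)dt .
\]
\end{theorem}
\begin{proof}
Suppose that the time origin is moved to $t_0$. The quantities $\ell_n$ and
$p_n$ are unchanged, and all positions $e_n$ decrease by one constant $c$ that
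depends only on the input. The same schedule is then described by the offset
$U-\kappa c$ modulo $1$, which is again uniform and independent of the whole
input. This has two consequences. First, from any time $t_0$ onward the
decisions are made from an independent uniform variable and the messages that
have already arrived, so the policy is causal. Second, for a stationary input
the joint law of input and schedule is shift invariant.

The absence of a buffer and the bounds on occupancy are Lemmas \ref{shrink} and
\ref{capacity}. For \eqref{dom}, average Lemma \ref{time} over the input. By
stationarity,
\[
H\,\P(\alpha(0)>u+u/\kappa)\le H\,\P(\alpha_\infty(0)>u)+u/\kappa .
\]
Divide by $H$ and let $H\to\infty$. For (ii), the last statement of Lemma
\ref{time} says that $\alpha(V)\lest(1+1/\kappa)\alpha_\infty(V)$, where $V$ is
an independent uniform point of $[0,H]$.
\end{proof}

Since every system has age at least $\alpha_\infty$, we obtain the following.

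\begin{corollary}
\label{cor:any}
Let $\alpha'$ be the steady-state age in any system whatever that is fed by the
same stationary input. Then
$\alpha_{\TK_\kappa}(0)\lest(1+1/\kappa)\,\alpha'(0)$. In particular, every
quantile and every $L^p$ norm of the age under $\TK_\kappa$ is within a factor
$1+1/\kappa$ of its least possible value.
\end{corollary}

Exact knowledge of the lengths is not essential.

\begin{corollary}
\label{cor:est}
Let $\gamma\ge1$. Suppose that only an estimate $\hat\sigma_n$ with
$\sigma_n\le\hat\sigma_n\le\gamma\sigma_n$ is seen on arrival, and that the
input and the estimates are jointly stationary. Run $\TK_\kappa$ on the
estimates, releasing each message as soon as it is read. Then
$\alpha(0)\lest\gamma(1+1/\kappa)\,\alpha_\infty(0)$.
\end{corollary}
\begin{proof}
Let $\hat\alpha$ and $\hat\alpha_\infty$ refer to the input
$(T_n,\hat\sigma_n)$. Clearly $\alpha\le\hat\alpha$. If $\alpha_\infty(t)\le u$,
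some message has $T_n\ge t-u$ and $T_n+\sigma_n\le t$. Then $\sigma_n\le u$ and
$T_n+\hat\sigma_n\le t+(\gamma-1)u$, so
$\hat\alpha_\infty(t+(\gamma-1)u)\le\gamma u$. By stationarity,
$\hat\alpha_\infty(0)\lest\gamma\alpha_\infty(0)$. Now apply \eqref{dom} to
$\hat\alpha$.
\end{proof}

With Poisson arrivals the bound is explicit.

\begin{corollary}
\label{cor:poi}
Let the arrivals be Poisson with rate $\lambda$, and let the lengths be i.i.d.\
copies of $\sigma$, independent of the arrivals. Put
$\Psi(u):=\exp(-\lambda\,\E(u-\sigma)^+)$. Every system in steady state has
$\P(\alpha(0)>x)\ge\Psi(x)$, while under $\TK_\kappa$
\[
\P(\alpha(0)>x)\le\Psi\Big(\frac{\kappa x}{\kappa+1}\Big),\qquad
\E\alpha(0)\le\Big(1+\frac1\kappa\Big)\int_0^\infty\Psi(u)\,du .
\]
\end{corollary}
\begin{proof}
The number of messages with $T_n\ge-u$ and $F_n\le0$ is Poisson with mean
$\lambda\int_0^u\P(\sigma\le s)\,ds=\lambda\,\E(u-\sigma)^+$. So
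$\P(\alpha_\infty(0)>u)=\Psi(u)$.
\end{proof}

\begin{remark}
Let $\P(\sigma>x)=x^{-2}$ for $x\ge1$. By the formulas in \cite[Table 1]{KKZ},
the mean age is infinite under blocking and equals
$1/(\lambda\E e^{-\lambda\sigma})\ge e^\lambda/\lambda$ under pushout. Under
$\TK_1$ it is at most $2+2\int_1^\infty e^{-\lambda(u-1)^2/u}du$, which tends to
$2$ as $\lambda\to\infty$. So choosing the better of $\PO$ and $\BL$ gives no
bound of the form \eqref{dom}.
\end{remark}

\subsection{Optimality of the constant}

\begin{theorem}
\label{thm:sharp}
Let $\kappa>0$.\\
(i) If $c<1+1/\kappa$, there is a Poisson input with unit lengths for which no
system in steady state with $\E q(0)\le\kappa$ satisfies
$\alpha(0)\lest c\,\alpha_\infty(0)$. The system need be neither causal nor
bufferless.\\
(ii) If $\gamma>1$ and $c<\gamma(1+1/\kappa)$, the same holds for a Poisson
input with i.i.d.\ lengths in $\{1,\gamma\}$, among causal systems that see only
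the estimate $\hat\sigma_n=\gamma$ and learn about lengths only by processing.
\end{theorem}
\begin{proof}
We treat (i) as the case $\gamma=1$. Let each length be $1$ with probability
$\epsilon$ and $\gamma$ otherwise, independently of everything else. Fix $v>0$.
If $t\in[0,H]$ and $\alpha(t)\le v$, then $t\in[F_n,T_n+v]$ for a message $n$
that arrives and is read within $[-v,H]$. The expected work done in this period
is at most $\kappa(H+v)$. So the expected number of such messages of length
$\gamma$ is at most $\kappa(H+v)/\gamma$, and each accounts for at most
$(v-\gamma)^+$ time units.

In case (ii) there are also messages of length $1$, each accounting for at most
$v$ time units. Until a message has received one unit of processing, the
evolution of the system does not depend on its length. So the expected number of
these messages is $\epsilon$ times the expected number of messages that arrive
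and receive a full unit within $[-v,H]$. This is at most $\epsilon\kappa(H+v)$.
Dividing by $H$ and letting $H\to\infty$, we get in both cases
\[
\P(\alpha(0)\le v)\le\kappa(v-\gamma)^+/\gamma+\epsilon\kappa v .
\]
Since $c<\gamma(1+1/\kappa)$, we can choose $u>1$ and $\epsilon>0$ so that the
right side is less than $1$ at $v=cu$. This bound does not involve $\lambda$.
But $\P(\alpha_\infty(0)\le u)\ge1-e^{-\lambda\epsilon(u-1)}$, which exceeds it
for large $\lambda$.
\end{proof}

\section{The golden ratio system}
\label{sec:gold}
In this section there is one processor, no buffer and no randomization, and
inputs are started at $0$. Recall that $\phi^2=\phi+1$.

\begin{definition}
The {\bf rank} of message $n$ is $K_n:=T_n+\phi\sigma_n$. The policy $\GO$
accepts a message that finds the processor free. A message that finds it busy
pushes out the message in process if its own rank is smaller, and is blocked
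otherwise. A completion precedes a simultaneous arrival.
\end{definition}

\subsection{The age of information for the golden ratio system}

\begin{theorem}
\label{thm:gold}
Under $\GO$, for every input started at $0$, every $H>0$ and every nondecreasing
$f\ge0$,
\[
\int_0^H f(\alpha(t))\,dt\le\int_0^H f(\phi^2\alpha_\infty(t))\,dt .
\]
\end{theorem}
\begin{proof}
It suffices to show, for each $u>0$, that within $[0,H]$ the set
$\{\alpha\le\phi^2u\}$ has measure at least that of $\{\alpha_\infty\le u\}$. By
scaling, take $u=1$. Let
\[
B:=[0,\phi]\ \cup\bigcup_{n\ge1:\ \sigma_n\le1}[F_n+\phi-1,\ T_n+\phi].
\]
By \eqref{ideal}, $[0,\infty)\setminus B$ is the set $\{\alpha_\infty>1\}$
shifted to the right by $\phi-1$. Hence
$|B\cap[0,H]|\ge|\{t\in[0,H]:\alpha_\infty(t)\le1\}|$, and it is enough to
compare $\{\alpha\le\phi^2\}$ with $B$.

A {\it reading period} runs from an arrival at a free processor to the next
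completion. The rank of the message in process never increases during it, so the
period is finite. The message $m$ read at its end has the least rank of all that
arrive in it. If $n$ arrives in this period and $\sigma_n\le1$, then
$F_n+\phi-1\ge K_n\ge K_m$ and $T_n\le F_m$. Thus
\begin{equation}
\label{incl}
[F_n+\phi-1,\ T_n+\phi]\subset[K_m,\ F_m+\phi].
\end{equation}

Let $m<m'$ be consecutive messages that are read, with $m=0$ allowed. Write
$\sigma=\sigma_m$ and $J=[F_m,F_{m'})\cap[0,H]$. Such sets $J$ partition
$[0,H]$. On $J$ we have $\alpha(t)=t-T_m$, so
\begin{equation}
\label{ours}
|\{t\in J:\alpha(t)\le\phi^2\}|=|J|\wedge(\phi^2-\sigma)^+ .
\end{equation}
Now consider $B\cap J$. By \eqref{incl}, reading periods later than that of $m$
contribute nothing to it. Earlier periods, and the interval $[0,\phi]$,
contribute only points of $[F_m,T_m+\phi]$. The period of $m$ contributes only
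points of $[K_m,F_m+\phi]$. Both intervals lie in $[F_m,F_m+\phi]$. Therefore
\[
|B\cap J|\le|J|\wedge\phi\wedge g(\sigma),\qquad
g(\sigma):=(\phi-\sigma)^++(\phi^2-\sigma)^+/\phi .
\]
If $\sigma\le1$, then $\phi\le\phi^2-\sigma$. If $1\le\sigma\le\phi$, then
$\phi^2-\sigma-g(\sigma)=(\phi-1)(\sigma-1)\ge0$. If $\sigma\ge\phi$, then
$g(\sigma)=(\phi^2-\sigma)^+/\phi$. In each case $|B\cap J|$ is at most
\eqref{ours}. Summing over $J$ completes the proof.
\end{proof}

\subsection{Optimality among deterministic policies}

\begin{theorem}
\label{thm:detlow}
Let $0<c<\phi^2$. For every deterministic causal bufferless policy with one
processor, there are an input started at $0$ and a level $u>0$ such that
\begin{equation}
\label{viol}
\limsup_{H\to\infty}\frac1H\Big(|\{t\in[0,H]:\alpha(t)>cu\}|
-|\{t\in[0,H]:\alpha_\infty(t)>u\}|\Big)>0 .
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $c\ge2$. Then $c<\phi^2$ is equivalent to
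$1+1/(1-1/c)>c$. So we can choose a rational $r\in(0,1/c)$, an integer $d\ge1$,
a rational $h>0$ and an irrational $\delta\in(0,r^d)$ such that
\[
1+\Lambda>c(1+h),\qquad\text{where }\ \Lambda:=\sum_{i=0}^d r^i-d\delta .
\]
A message of {\it type} $i$, $0\le i\le d$, has length $r^i$. Messages of type
$0$ arrive at times $h,2h,\ldots$. Whenever a message of type $i<d$ has been in
process for $r^i-\delta$ time units, it {\it triggers} the immediate arrival of
a message of type $i+1$. For $i=0$ this happens only if the age was at least $1$
when the message was accepted.

Since the policy is deterministic and causal, these rules define one fixed
input. Arrival times of type $i$ lie in $\mathbb Q-i\delta$. For $i\ge1$ they
are at least $r^{i-1}-\delta$ apart, because there is only one processor. So the
arrival times are distinct and do not accumulate.

Call a set of times, or a family of events, {\it rare} if its measure, or its
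number, in $[0,H]$ is $o(H)$. Suppose that \eqref{viol} fails for all $u$. The
messages of type $0$ ensure that $\alpha_\infty\le1+h$ at all times. Hence
$Z:=\{\alpha>c(1+h)\}$ is rare.

Suppose that a message of type $d$ is read. Then it and the messages that
successively triggered it have occupied the processor for $\Lambda$ time units
with no earlier completion, starting from an age of at least $1$. The last
$1+\Lambda-c(1+h)$ time units of this stretch lie in $Z$. Distinct readings give
disjoint stretches, so readings of type $d$ are rare.

Next let $1\le i\le d$ and suppose that readings of all types $\ge i$ are rare.
Since $r<1/c$, we can choose $u$ with $r^i<u<r^{i-1}/c$. The age can be at most
$cu$ only within $cu$ time units after time $0$ or after a reading of type
$\ge i$. So $\{\alpha\le cu\}$ is rare. As \eqref{viol} fails,
$\{\alpha_\infty\le u\}$ is rare too. Each arrival of type $i$ contributes an
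interval of length $u-r^i$ to this set, and these arrivals are uniformly
separated. Hence arrivals of type $i$ are rare. If $i\ge2$, every message of
type $i-1$ that is read triggers such an arrival, so readings of type $i-1$ are
rare.

By downward induction, readings of all types $\ge1$ are rare, and so are
arrivals of type $1$. If two consecutive readings are both of type $0$, the
second message was accepted at an age of at least $1$ and triggered an arrival
of type $1$. It follows that all readings are rare. But then the complement of
$Z$ is rare as well as $Z$, which is impossible.
\end{proof}

\section{Buffers and the new age of information}
\label{sec:naoi}
The NAoI differs from the AoI by $t-A_t$, which no policy controls. One might
expect the two measures to call for the same hardware. They do not.

\begin{theorem}
\label{thm:naoi}
For every integer $b\ge1$ and every $C>0$ there is a stationary input with the
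following property. One FIFO processor never holds more than $b+1$ messages and
has $0<\E\beta_{\rm FIFO}(0)<\infty$, while every system in steady state that
holds at most $b$ messages at a time has
\[
\E\beta(0)\ge C\,\E\beta_{\rm FIFO}(0).
\]
The latter system may have $b$ processors and need not be causal.
\end{theorem}
\begin{proof}
In any system, let $w_n$ be the time from $T_n$ until some message of index at
least $n$ has been read. Then
\begin{equation}
\label{betasum}
\beta(t)=\sum_n(T_n-T_{n-1})\,\mathbf 1\{T_n\le t<T_n+w_n\}.
\end{equation}
Let $d=b+1$, $M\ge2$ and $\Pi=2M^{d+1}$. The input consists of identical bursts,
repeated with period $\Pi$ and shifted by a uniform random amount. Measure time
from the end of a burst. Its messages $0,\ldots,d$ have
\[
T_i=-M^{-i-1}\ \ (0\le i<d),\quad T_d=0,\qquad
\sigma_0=1/\Pi,\quad \sigma_i=M^i\ \ (1\le i\le d).
\]
The gap before message $0$ is at most $\Pi$. For $i\ge1$ the gap before message
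$i$ lies between $M^{-i}/2$ and $M^{-i}$. By \eqref{betasum} and stationarity,
$\Pi\,\E\beta(0)$ is the mean value per burst of
$\sum_{i=0}^d(T_i-T_{i-1})w_i$.

Under FIFO, message $0$ leaves before message $1$ arrives, and the system
empties between bursts. So it holds at most $d$ messages. We have $w_0=1/\Pi$
and $w_i\le2M^i$ for $i\ge1$. The sum is therefore positive and at most $2d+1$.

None of the messages $1,\ldots,d$ can have been read by the end of the burst. A
system with room for $b$ messages must therefore have discarded one of them, say
$i$. The later messages of the burst have length at least $M^{i+1}$, and the
next burst begins at least $M^{d+1}$ time units later. So $w_i\ge M^{i+1}$, and
the sum is at least $M/2$. Take $M\ge2C(2d+1)$.
\end{proof}

\begin{remark}
It is conjectured in \cite{KKZ} that a certain two-cell system, called $\PO_2$
there, has stochastically smaller NAoI than FIFO. The case $b=2$ shows that this
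cannot hold for all stationary inputs. Our input has strongly dependent gaps and
lengths, so it says nothing about the conjecture under renewal assumptions.
\end{remark}

\section{Concluding discussion and open problems}
\label{sec:end}

\paragraph{Summary.}
Table \ref{tab} lists the least constant $c$ for which the distribution of the
age can always be kept below that of $c\,\alpha_\infty$. The first two rows
agree. By this worst-case standard, buffers, resumption of interrupted work and
knowledge of the future add nothing to $k$ bufferless processors. For the NAoI,
in contrast, no fixed buffer size is adequate for all stationary inputs. This
answers the question in \cite{KKZ} of whether a measure of freshness can justify
large buffers.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
class of systems & inputs & best constant\\ \hline\hline
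$k$ processors, any buffer, future known & stationary & $1+1/k$\\ \hline
$k$ processors, bufferless, causal, randomized & stationary & $1+1/k$\\ \hline
the same, lengths known up to a factor $\gamma$ & stationary & $\gamma(1+1/k)$\\ \hline
one processor, bufferless, causal, deterministic & started at $0$ & $(3+\sqrt5)/2$\\ \hline
\end{tabular}
\caption{\it Sharp constants relative to the ideal system. Lengths are known on
arrival except in the third row. The last row refers to time averages.}
\label{tab}
\end{table}

\paragraph{What is a buffer worth to one processor?}
Our constants are sharp relative to the ideal system. Relative to one processor
with a buffer, Corollary \ref{cor:any} gives the constant $2$, and we do not
know whether it is the best. It cannot be less than $3/2$. Indeed, let two
messages of unit length arrive $1-\epsilon$ apart, once in a long period. FIFO
keeps the age at most $2$ for $2-\epsilon$ time units per period. A bufferless
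processor reads at most one of the two, and so keeps the age at most $2c$ for no
more than $(2c-1)^+$ time units per period.

\paragraph{Open problems.}
\begin{enumerate}
\item Close the gap between $3/2$ and $2$ in the preceding paragraph.
\item Find the best deterministic constant for $k\ge2$ bufferless processors.
\item The token policy remembers a finite but unbounded list of arrival times
and lengths. Can \eqref{dom} be achieved by remembering a bounded number of
them?
\item Determine how many cells the distribution of the NAoI requires under
renewal assumptions.
\end{enumerate}

\appendix
\section{List of symbols}
{\small
\begin{tabular}{ll}
$T_n,\ \sigma_n,\ F_n$ & arrival time, length and earliest finishing time of message $n$\\
$\alpha,\ \beta,\ \alpha_\infty$ & AoI, NAoI, and AoI of the ideal system\\
$q(t),\ \kappa$ & occupancy, and the bound on its mean\\
$n^-$ & last message before $n$ with a smaller value of $F$\\
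$\ell_n$ & $=F_n-T_{n^-}$\\
$L_n(s)$ & largest $\ell_m$ in the chain of $n$ with $F_m>s$\\
$p_n(x),\ e_n$ & share length function and position of message $n$\\
$S_n(t),\ P_j$ & share at time $t$, and final share of the $j$th useful message\\
$R$ & map from the auxiliary axis to the time axis at level $u$\\
$I_j,\ G_j$ & times skipped by $R$, and times in $[F_j,F_{j+1})$ with $\alpha_\infty>u$\\
$\phi,\ K_n$ & golden ratio, and rank $T_n+\phi\sigma_n$
\end{tabular}}

\end{document}
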